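\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{The Large-Population Limit of Open-Loop Zero-Sum LQ Stackelberg Games: A Riccati Criterion and a Threshold for Shared Information}}
\author{Claude}
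\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a zero-sum linear quadratic McKean--Vlasov game with a leader and a follower is the limit of the corresponding games with $N$ agents. The horizon is finite, the coefficients are deterministic, the strategies are open-loop, and the follower's cost is uniformly convex. At each agent, each player observes that agent's noise and an arbitrary prescribed set of the other noises. Suppose that at one agent, at least, the leader observes the noise of another. We prove that the $N$-agent games are uniformly well posed if and only if the mean-field game is well posed and an explicit family of coupled Riccati equations, of size independent of $N$, is solvable under sign conditions. The values then converge at rate $1/N$. On an open set of data, however, the mean-field game has a unique equilibrium while the $N$-agent value with full information is $+\infty$ for all large $N$. For a fully informed follower, the transition depends only on the largest fraction of agents at which the leader observes one and the same noise. For a leader with bounded energy we find the limiting value in every regime.
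\end{abstract}

\section{Introduction}
McKean--Vlasov stochastic differential equations are used in control as a substitute for large populations of weakly interacting agents. With a single decision maker this substitution is well justified: the optimal values of the finite problems converge to the McKean--Vlasov value, even if every agent observes the whole population \cite{CD,Lacker}. For two opposing teams, limit theorems are known in several models, including games with feedback or non-anticipative strategies \cite{DJS,GAT} and exchangeable discrete-time games \cite{SSY}.

This paper concerns the linear quadratic (LQ) zero-sum game with open-loop strategies and a leader-follower structure. Its theory rests on two coupled Riccati equations that go back to Yong \cite{Yong}. Sun, Wang and Wu \cite{SWWu} solved them under uniform convexity-concavity. Aberkane and Dragan \cite{AD} used weaker sign conditions, suited to the hierarchy of the players. They characterized solvability under these conditions and, when the follower's cost is convex, built an open-loop Stackelberg equilibrium from the solution. For games without mean-field terms, Sun, Wang and Wen \cite{SWWen} obtained an equilibrium when the follower's cost is uniformly convex and the leader's payoff, after the follower's reply, is uniformly concave. Two questions remain. Does the mean-field equilibrium describe a large finite population? And what do the Riccati equations measure, given that an open-loop equilibrium can exist without them?

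The two questions are closely linked. In the mean-field model the average state is deterministic, so a follower who is told the leader's strategy can prepare for every future move of that average. In a finite population the leader can tie the sign of a collective move to the noise of a single agent. The follower can then react but cannot prepare, and the Riccati equations decide whether reacting is enough.

The contributions are the following. All of them assume a finite horizon, continuous deterministic coefficients and a uniformly convex cost for the follower.
\begin{itemize}
\item[i)] We allow each player to observe, at each agent, that agent's noise and any set of other noises. If the leader observes at least one foreign noise, we give a necessary and sufficient Riccati condition for uniform well-posedness of the $N$-agent games. Under this condition the values converge at rate $1/N$. For a leader with bounded energy we identify the limit whether or not the condition holds (\textbf{Theorem \ref{main}}).
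\item[ii)] The known solvability conditions acquire an exact meaning. That of \cite{AD} is equivalent to uniform well-posedness under full information. That of \cite{SWWu} is equivalent to uniform well-posedness under all information structures (\textbf{Corollary \ref{three}}).
\item[iii)] The mean-field limit can fail although the mean-field game has a unique equilibrium. For a fully informed follower the transition is governed by a single number, the largest fraction of agents at which the leader observes a common noise (\textbf{Corollary \ref{threshold}} and Section \ref{examples}).
\end{itemize}
That common randomness helps a team against an adversary is classical \cite{vSK}; see also \cite{SSY}. The recent preprint \cite{Coal} finds, in a mean-field Nash game, that small coalitions can profit from fluctuations of the empirical mean which the limit model does not see. Our proof uses the Hoeffding decomposition \cite{Hoeffding,ES}. Splitting a decentralized LQ problem according to who observes which noise is familiar for additive noise \cite{LL}, and so is the splitting into group averages and deviations \cite{AM}. Here the noise is multiplicative, so the $2^N$ Hoeffding components remain coupled and have to be estimated uniformly.

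Section 2 sets up the games and proves convergence under a uniform concavity margin. Section 3 computes that margin from Riccati equations, and Section 4 concludes. A comparison lemma is proved in the Appendix.

\noindent\textbf{Notations.} For a symmetric matrix $H$ we write $H[y]=y^\top Hy$. We set $[N]=\{1,\dots,N\}$ and $t^+=\max(t,0)$. The letter $c$ denotes positive constants that depend only on the data of the mean-field game, and $c_\eta$ may also depend on $\eta$. Neither depends on $N$ or on the information structure.

\section{The games}
Let $w=(w_1,\dots,w_r)$, $r\ge1$, be a standard Wiener process. The state $x\in\mathbb R^n$ and the control $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ are stacked into a column $z=(x,u)$. The mean-field game $\Gamma$ is given by
\begin{align}
dx&=(C_0z+\bar C_0\E z)\,dt+\sum_{k=1}^r(C_kz+\bar C_k\E z)\,dw_k,\qquad x(0)=x_0\in\mathbb R^n,\label{sde}\\
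J(x_0;u)&=\E\Big\{G[x(T)]+\bar G[\E x(T)]+\int_0^T\big(Q[z]+\bar Q[\E z]\big)dt\Big\}.\label{cost}
\end{align}
Here $C_k=(A_k\ \ B_k)$, $\bar C_k$, $Q=Q^\top$ and $\bar Q=\bar Q^\top$ are continuous deterministic functions on $[0,T]$, and $G,\bar G$ are symmetric. Controls are progressively measurable for the filtration of $w$, with $\|u\|^2=\E\int_0^T|u|^2dt<\infty$. Up to a factor $\frac12$ this is the model of \cite{AD}. Player 1, the leader, maximizes and announces her strategy first. Player 2, the follower, minimizes. The value is
\[
V(x_0)=\sup_{u_1}\inf_{u_2}J(x_0;u_1,u_2).
\]
An \emph{equilibrium} consists of a control $u_1$ attaining the supremum and a best reply $u_2$ to it. Our standing assumption is:

\medskip
\noindent\textbf{(H)} \emph{There is $\delta_0>0$ such that $J(0;0,u_2)\ge\delta_0\|u_2\|^2$ for all $u_2$.}
\medskip

Now let $w^1,\dots,w^N$ be independent copies of $w$, and put $\bar z=\frac1N\sum_iz^i$. The $N$-agent game is given by
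\begin{align}
dx^i&=(C_0z^i+\bar C_0\bar z)\,dt+\sum_{k=1}^r\sigma^i_k\,dw^i_k,\qquad\sigma_k^i=C_kz^i+\bar C_k\bar z,\qquad x^i(0)=x_0,\label{sdeN}\\
J_N(x_0;u)&=\frac1N\sum_{i=1}^N\E\Big\{G[x^i(T)]+\bar G[\bar x(T)]+\int_0^T\big(Q[z^i]+\bar Q[\bar z]\big)dt\Big\}.\label{costN}
\end{align}
Norms of $N$-tuples are always normalized: $\|u\|^2=\frac1N\sum_i\|u^i\|^2$. Gronwall's inequality gives $\frac1N\sum_i\E|x^i(t)|^2\le c(|x_0|^2+\|u\|^2)$, so the quadratic forms $J_N$ are bounded uniformly in $N$.

\begin{definition}
An \emph{information structure} $\cS$ is a family of sets $S_i^\nu\subset[N]$ with $i\in S^\nu_i$, for $i\in[N]$ and $\nu=1,2$. A control of Player $\nu$ is \emph{admissible} if each $u^i_\nu$ is square integrable and progressively measurable for the filtration of $(w^j)_{j\in S_i^\nu}$. The structure is \emph{nested} if $S^1_i\subset S^2_i$ for all $i$. It is \emph{sharing} if $S^1_i\ne\{i\}$ for at least one $i$.
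\end{definition}

Let $V_N(x_0)=\sup_{u_1}\inf_{u_2}J_N$, taken over admissible controls. We write $V_{N,\rho}$ for the value when the leader is restricted to $\|u_1\|\le\rho$. We write $V^\kappa$ and $V_N^\kappa$ for the values when $\kappa\|u_1\|^2$ is subtracted from the payoff, and we call this the game \emph{with penalty} $\kappa$.

\begin{definition}
The \emph{margins} of the two games are
\[
\mu_\infty=\sup_{\|u_1\|=1}\inf_{u_2}J(0;u_1,u_2),\qquad \mu_N(\cS)=\sup_{\|u_1\|=1}\inf_{u_2}J_N(0;u_1,u_2).
\]
The game $\Gamma$ is \emph{well posed} if $\mu_\infty<0$. A sequence of $N$-agent games with structures $\cS_N$ is \emph{uniformly well posed} if $\limsup_N\mu_N(\cS_N)<0$.
\end{definition}

A negative margin is the uniform concavity condition of \cite{SWWen}. The following standard facts explain the terminology. Part iii) is the usual duality for a single quadratic constraint.

\begin{lem}\label{hilbert}
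Let $f(u)=\langle Hu,u\rangle+2\langle b,u\rangle+f(0)$ on a product of two Hilbert spaces, with $H$ bounded and self-adjoint and $H_{22}\ge\delta>0$. Let $\mu$ be the largest point of the spectrum of $S=H_{11}-H_{12}H_{22}^{-1}H_{21}$, that is, the margin. Put $\phi(u_1)=\inf_{u_2}f$.
\begin{itemize}
\item[i)] If $\mu>0$, then $\sup\phi=+\infty$.
\item[ii)] If $\mu\le-\eta<0$, then $\|H^{-1}\|\le(1+\|H_{21}\|/\delta)^2/\min(\delta,\eta)$, and the critical point of $f$ is the unique equilibrium.
\item[iii)] For $\rho>0$ we have $\sup_{\|u_1\|\le\rho}\phi=\inf_{\kappa>\mu^+}g(\kappa)$, where $g(\kappa)=\kappa\rho^2+\sup(\phi-\kappa\|\cdot\|^2)$.
\end{itemize}
\end{lem}
\begin{proof}
The quadratic part of $\phi$ is $S$. This and the block triangular factorization of $H$ give i) and ii). In iii) the inequality $\le$ is clear. Let $y_\kappa$ maximize $\phi-\kappa\|\cdot\|^2$. It is continuous in $\kappa>\mu^+$ and tends to $0$ as $\kappa\to\infty$. If $\|y_\kappa\|=\rho$ for some $\kappa$, equality holds. Otherwise $\|y_\kappa\|<\rho$ for all $\kappa>\mu^+$. If $\mu\le0$, let $\kappa\downarrow0$ in $\phi(y_\kappa)\ge g(\kappa)-\kappa\rho^2$. If $\mu>0$, take a unit vector $e$ and $|t|\le2\rho$ with $\|y_\kappa+te\|=\rho$. Then $\phi(y_\kappa+te)=g(\kappa)-t^2(\kappa-\langle Se,e\rangle)$, and the last bracket can be made arbitrarily small.
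\end{proof}

We next recall the Riccati system of \cite{Yong,AD}. Put $\hat C_k=C_k+\bar C_k$, $\hat Q=Q+\bar Q$, $\hat G=G+\bar G$ and $\mathsf P=(I_n\ \ 0)$. Define
\begin{align*}
\HH&=Q+\mathsf P^\top XC_0+C_0^\top X\mathsf P+\sum_{k=1}^rC_k^\top XC_k=\begin{pmatrix}\mathcal M&\mathcal L\\ \mathcal L^\top&\RR\end{pmatrix},\\
\hat\HH&=\hat Q+\mathsf P^\top\hat X\hat C_0+\hat C_0^\top\hat X\mathsf P+\sum_{k=1}^r\hat C_k^\top X\hat C_k=\begin{pmatrix}\hat{\mathcal M}&\hat{\mathcal L}\\ \hat{\mathcal L}^\top&\hat\RR\end{pmatrix},
\end{align*}
with blocks corresponding to $(x,u)$. Let $\RR^\sharp=\RR_{11}-\RR_{12}\RR_{22}^{-1}\RR_{21}$, and define $\hat\RR^\sharp$ in the same way. The equations and their sign conditions are
\begin{align}
-\dot X&=\mathcal M-\mathcal L\RR^{-1}\mathcal L^\top,&X(T)&=G,&\RR_{22}&>0,&\RR^\sharp&<0,\label{ric1}\\
-\dot{\hat X}&=\hat{\mathcal M}-\hat{\mathcal L}\hat\RR^{-1}\hat{\mathcal L}^\top,&\hat X(T)&=\hat G,&\hat\RR_{22}&>0,&\hat\RR^\sharp&<0.\label{ric2}
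\end{align}
A solution is \emph{regular} if it exists and satisfies the sign conditions on all of $[0,T]$. We shall also meet auxiliary games in which a player is absent; the corresponding blocks and conditions are then omitted.

With $F=-\RR^{-1}\mathcal L^\top$, $W=-\RR_{22}^{-1}\RR_{21}$ and $K=F_2-WF_1$, where $F_1,F_2$ are the block rows of $F$, we have
\begin{equation}\label{split}
\RR[u-Fx]=\RR_{22}[u_2-Kx-Wu_1]+\RR^\sharp[u_1-F_1x].
\end{equation}
The same identity holds with hats. Write $\check y=y-\E y$. For a regular solution, It\^o's formula shows that the payoff accumulated on $[s,T]$ equals
\begin{equation}\label{squares}
\E X(s)[\check x(s)]+\hat X(s)[\E x(s)]+\int_s^T\Big(\E\RR[\check u-F\check x]+\hat\RR[\E u-\hat F\E x]\Big)dt .
\end{equation}

We use one known solvability result \cite[Theorems 4.2, 4.4 and 5.2]{Sun17}, stated for several noises in \cite[Section 3.1]{AD}: \emph{(H) holds if and only if the Riccati system of the game with the leader absent has a regular solution.} We denote that solution by $(P,\hat P)$.

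\begin{lem}\label{convN}
Under (H) there are $\delta>0$ and $N_0$ such that $J_N(0;0,u_2)\ge\delta\|u_2\|^2$ for $N\ge N_0$, for every information structure and every admissible $u_2$.
\end{lem}
\begin{proof}
Apply It\^o's formula to $\frac1N\sum_iP[x^i]+(\hat P-P)[\bar x]$. The expected quadratic variation of $\bar x$ is at most $c\|u_2\|^2/N$. Up to an error of this size, $J_N(0;0,u_2)$ therefore equals
\[
\E\int_0^T\Big(\frac1N\sum_i\RR[e^i-\bar e]+\hat\RR[\bar e]\Big)dt,\qquad e^i=u_2^i-F(x^i-\bar x)-\hat F\bar x .
\]
Here $\RR>0$, $\hat\RR>0$, $F$ and $\hat F$ are formed from $(P,\hat P)$. The integral is at least $\|e\|^2/c$. Gronwall's inequality for the closed-loop system with input $e$ gives $\|u_2\|\le c\|e\|$.
\end{proof}

For a functional $y$ of $w$, let $\cE y$ be the $N$-tuple whose $i$-th entry is the same functional of $w^i$. If $u$ is a control of $\Gamma$, then $\cE u$ is admissible for every structure.

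\begin{thm}\label{rate}
Assume (H), and let $\eta>0$, $N\ge N_0$ and $\kappa\ge\max(\mu_\infty,\mu_N(\cS))+\eta$. Then the two games with penalty $\kappa$ have unique equilibria $u^*$ and $u^N$, and
\[
|V_N^\kappa(x_0)-V^\kappa(x_0)|\le\frac{c_\eta|x_0|^2}N,\qquad\|u^N-\cE u^*\|\le\frac{c_\eta|x_0|}{\sqrt N}.
\]
The constant $c_\eta$ does not depend on $\kappa$.
\end{thm}
\begin{proof}
By homogeneity we may take $|x_0|=1$. Lemma \ref{hilbert} gives the equilibria and bounds the inverses of both Hessians by $c_\eta$. In particular $\|u^*\|\le c_\eta$.

The control $u^*$ is a critical point. By Lemma \ref{transfer}(A) of the Appendix, the penalized $N$-agent payoff has gradient at most $c_\eta N^{-1/2}$ at $\cE u^*$. The penalty contributes no error, since $\langle\cE u_1^*,v_1\rangle=\langle u_1^*,\cE^*v_1\rangle$. This proves the second estimate. It also shows that $V_N^\kappa$ is within $c_\eta/N$ of the penalized payoff of $\cE u^*$. As $\cE$ is an isometry, it remains to prove
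\begin{equation}\label{second}
|J_N(x_0;\cE u^*)-J(x_0;u^*)|\le c_\eta/N .
\end{equation}

Let $z^*$ and $(z^i)$ be the trajectories of $u^*$ and $\cE u^*$. Put $e^i=x^i-(\cE x^*)^i$ and $\Delta=\bar z-\E z^*$. Then
\begin{equation}\label{err}
de^i=(A_0e^i+\bar C_0\Delta)dt+\sum_k(A_ke^i+\bar C_k\Delta)dw^i_k,\qquad e^i(0)=0 .
\end{equation}
The process $\Delta$ is the sum of $(\bar e,0)$ and an average of $N$ independent centered terms. By Gronwall's inequality, $e$ and $\Delta$ have size $c_\eta N^{-1/2}$. Moreover $\E\Delta=0$, because $\E\bar x$ and $\E x^*$ solve the same differential equation. Hence the terms with $\bar Q$ and $\bar G$ contribute at most $c_\eta/N$ to \eqref{second}.

The variables $\E(\Delta|w^i)$ are orthogonal projections of $\Delta$ onto mutually orthogonal subspaces. Therefore
\[
\frac1N\sum_i\|\E(\Delta|w^i)\|^2\le\frac{\|\Delta\|^2}{N}\le \frac{c_\eta}{N^{2}}.
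\]
Conditioning \eqref{err} on $w^i$ now shows that the tuple $(\E(e^i|w^i))_i$ has size $c_\eta/N$. Since $(\cE z^*)^i$ depends only on $w^i$, the terms with $Q$ and $G$ that are linear in $e$ are at most $c_\eta/N$. So are the quadratic ones.
\end{proof}

\begin{rem}
Assumption (H) excludes only a borderline case and a trivial one. If $J(0;0,u_2)<0$ for some $u_2$, then $V=-\infty$, and Lemma \ref{transfer}(A) gives $V_N=-\infty$ for all large $N$.
\end{rem}

\section{The Riccati equations}
The problem is now to compute $\mu_N(\cS)$ for large $N$. In general it does not approach $\mu_\infty$.

\subsection{Preliminary results}
Fix $0<s<T$ and let $\varepsilon=\sgn w_1(s/3)$, which serves as a fair coin. For $t\ge s$ let $\cG_t$ be generated by $\varepsilon$ and the increments of $w$ on $[s,t]$. The game \emph{restarted at $s$} is \eqref{sde}--\eqref{cost} on $[s,T]$, with controls adapted to $(\cG_t)$. Denote its payoff by $J^s$, and put
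\[
\lambda(\Gamma)=\sup_{0<s<T}\ \sup_{\|u_1\|=1}\ \inf_{u_2}J^s(0;u_1,u_2).
\]
If the leader is absent we set $\lambda=-\infty$. Extending controls by zero shows that (H) passes to every restarted game, with the same constant.

The next proof bounds a Riccati solution through the inverse of a Hessian, as is done in \cite{Sun21} for convex-concave games.

\begin{prop}\label{ricprop}
Assume (H) and $m_1\ge1$. The following are equivalent:
\begin{itemize}
\item[i)] the system \eqref{ric1}--\eqref{ric2} has a regular solution;
\item[ii)] $\lambda(\Gamma)<0$.
\end{itemize}
Thus $\lambda(\Gamma)$ is the infimum of the penalties $\kappa\in\mathbb R$ for which a regular solution exists. Moreover $\mu_\infty\le\lambda(\Gamma)$. If $\lambda(\Gamma)\le-\eta<0$, then $X,F,K,W$ and their hatted versions are bounded in terms of $\eta$, $\delta_0$, $T$, the dimensions and the supremum norms of the data.
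\end{prop}
\begin{proof}
i)$\Rightarrow$ii). Let the follower use $u_2=K\check x+W\check u_1+\hat K\E x+\hat W\E u_1$, and put $e=u_1-F_1\check x-\hat F_1\E x$. By \eqref{split} and \eqref{squares}, $J^s(0;u)\le-\gamma\|e\|^2$. By Gronwall's inequality, $\|e\|\ge\gamma\|u_1\|$. Here $\gamma>0$ does not depend on $s$. This reply need not be the best one, but it bounds the infimum from above, which proves ii). The same argument on $[0,T]$ gives $\mu_\infty<0$.

ii)$\Rightarrow$i). Let $\lambda(\Gamma)\le-\eta$, and let $\mathcal K$ be the set of penalties $\kappa\ge0$ for which a regular solution exists. This set is open in $[0,\infty)$. As $\kappa\to\infty$ we have $\RR^{-1}\to\diag(0,\RR_{22}^{-1})$ and $\RR^\sharp\to-\infty$, and likewise with hats. So near $(P,\hat P)$ the system converges to the follower's system, and $\mathcal K$ contains all large $\kappa$. We claim that for every $\kappa\in\mathcal K$,
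\begin{equation}\label{apriori}
|X|,|\hat X|\le c_\eta,\qquad\RR_{22},\hat\RR_{22}\ge\delta_0I,\qquad\RR^\sharp,\hat\RR^\sharp\le-\eta I .
\end{equation}
By continuity it suffices to check this at times $0<s<T$. Below, $J^s$ includes the penalty.

Start at time $s$ from $\varepsilon y$, or from $y$, where $y\in\mathbb R^n$. By \eqref{squares}, the control $u=F\check x+\hat F\E x$ is a critical point of $J^s$. The critical value is $X(s)[y]$, or $\hat X(s)[y]$, respectively. Lemma \ref{hilbert}(ii) bounds it by $c_\eta|y|^2$.

For the sign conditions, start from $0$ and let $\chi$ be the indicator of $[s,s+h]$. In both tests below $\E|x(t)|^2=O(h)$ as $h\to0$. First take $u_1=0$ and $u_2=K\check x+\hat K\E x+\varepsilon\chi y$, with $y\in\mathbb R^{m_2}$. Then
\[
\delta_0h|y|^2+o(h)\le J^s(0;u)\le h\,\RR_{22}(s)[y]+o(h),
\]
so $\RR_{22}(s)\ge\delta_0I$. Next take $u=F\check x+\hat F\E x+\varepsilon\chi\,(y,Wy)$, with $y\in\mathbb R^{m_1}$. Then $J^s(0;u)=h\RR^\sharp(s)[y]+o(h)$. If $v=(0,v_2)$ has state $x^v$, the cross term in $J^s(0;u+v)$ is
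\[
-2\E\int_s^{s+h}\varepsilon\,y^\top\RR^\sharp F_1\check x^v\,dt=O(h)\|v_2\| .
\]
By (H), the follower can therefore lower the payoff by at most $O(h^2)$. Hence
\[
h\,\RR^\sharp(s)[y]+o(h)\le-\eta\|u_1\|^2\le-\eta h|y|^2+o(h).
\]
The same tests without $\varepsilon$, and with $\hat W$ in place of $W$, give the hatted inequalities. This proves \eqref{apriori}.

These bounds control $\RR^{-1}$ and $\hat\RR^{-1}$, and hence $\dot X$, $\dot{\hat X}$ and the gains. By the Arzel\`a--Ascoli theorem $\mathcal K$ is closed, so $0\in\mathcal K$.

Finally, a penalty $\kappa$ lowers both $\lambda(\Gamma)$ and $\mu_\infty$ by $\kappa$. This gives the description of $\lambda(\Gamma)$ as an infimum, and it shows that $\mu_\infty<\kappa$ whenever $\lambda(\Gamma)<\kappa$.
\end{proof}

We now introduce the auxiliary games that appear in the criterion. A \emph{type} is a subset $a\subset\{1,2\}$, read as the set of players who are allowed to act. Let $\cA$ be a set of types, let $p=(p_a)_{a\in\cA}$ be nonnegative weights, and put $\pi_a=\sqrt{p_a}$. The game $\Gamma_p$ has one copy $z_a=(x_a,u_a)$ of the variables for each $a\in\cA$, with the control of Player $\nu$ set to zero in copy $a$ when $\nu\notin a$. With $\bar z=\sum_a\pi_a\E z_a$, its dynamics and payoff are
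\begin{gather*}
dx_a=(C_0z_a+\pi_a\bar C_0\bar z)\,dt+\sum_{k=1}^r(C_kz_a+\pi_a\bar C_k\bar z)\,dw_k,\\
\sum_{a\in\cA}\E\Big\{G[x_a(T)]+\int_0^TQ[z_a]\,dt\Big\}+\bar G[\bar x(T)]+\int_0^T\bar Q[\bar z]\,dt .
\end{gather*}
This is again a game of the form \eqref{sde}--\eqref{cost}, with state dimension at most $4n$. We write its data in bold. The unbarred data are block diagonal, and the barred data have blocks $\pi_a\pi_b\bar C_k$, $\pi_a\pi_b\bar Q$ and $\pi_a\pi_b\bar G$.

Let $\Gamma^0_a$ be the single copy of type $a$ with all barred data deleted, and put $\Gamma^0=\Gamma^0_{\{1,2\}}$. Both Riccati equations of $\Gamma^0$ reduce to \eqref{ric1}. A copy with $p_a=0$ splits off from $\Gamma_p$ as a direct summand $\Gamma_a^0$. For a direct sum, $\lambda$ is the maximum over the summands.

\begin{lem}\label{aux}
Assume (H). There is $\gamma>0$ such that the following hold whenever $1-\gamma\le\sum_ap_a\le1$.
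\begin{itemize}
\item[i)] $\Gamma_p$ and the games $\Gamma_a^0$ satisfy (H), with a constant independent of $p$.
\item[ii)] If the leader is present, $\lambda(\Gamma_p)$ is bounded and is Lipschitz in $\pi$.
\item[iii)] $\lambda(\Gamma_p)\ge\lambda(\Gamma^0_a)$ for all $a\in\cA$.
\item[iv)] Suppose the leader is present and $\lambda(\Gamma_p)\le-\eta<0$. Then the regular solution $(\mathbf X,\hat{\mathbf X})$ has $\mathbf X=\diag(X_a)$, where $X_a$ is the solution for $\Gamma_a^0$. The $a$-th block row of $D=\hat{\mathbf X}-\mathbf X$ has norm at most $c_\eta\pi_a$.
\end{itemize}
\end{lem}
\begin{proof}
i) The pair $(P,P)$ is a regular solution of the follower's system for $\Gamma^0$. So $\Gamma^0$ satisfies (H), and hence so does each $\Gamma^0_a$. Let $|\pi|=1$, set $u_1=0$, and allow the follower to act in all copies. An orthogonal transformation of the index $a$ that sends $\pi$ to a coordinate vector turns his problem into a direct sum of his problems for $\Gamma$ and for copies of $\Gamma^0$. This gives (H), which survives the restriction of his controls. The Hessian is Lipschitz in $\pi$, so (H) persists for $|\pi|$ near $1$.

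ii) The Hessians of the restarted games are bounded and Lipschitz in $\pi$, uniformly in $s$. By i), the same is true of their Schur complements.

iii) The first Riccati equation of $\Gamma_p$ involves only block diagonal data. It therefore splits, together with its sign conditions, into the equations for the $X_a$. Now use Proposition \ref{ricprop} with an arbitrary penalty.

iv) Only the estimate remains to be proved. Subtracting the two Riccati equations of $\Gamma_p$ gives
\[
-\dot D=\begin{pmatrix}I\\ \mathbf F\end{pmatrix}^{\!\top}(\hat\HH-\HH)\begin{pmatrix}I\\ \hat{\mathbf F}\end{pmatrix}
=(\mathbf A_0+\mathbf B_0\mathbf F)^\top D+D(\hat{\mathbf A}_0+\hat{\mathbf B}_0\hat{\mathbf F})+\begin{pmatrix}I\\ \mathbf F\end{pmatrix}^{\!\top}Z\begin{pmatrix}I\\ \hat{\mathbf F}\end{pmatrix},
\]
where
\[
Z=\bar{\mathbf Q}+\mathsf P^\top\mathbf X\bar{\mathbf C}_0+\bar{\mathbf C}_0^\top\hat{\mathbf X}\mathsf P+\sum_{k=1}^r\big(\bar{\mathbf C}_k^\top\mathbf X\hat{\mathbf C}_k+\mathbf C_k^\top\mathbf X\bar{\mathbf C}_k\big).
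\]
Each term of $Z$ contains a barred factor with only block diagonal factors to its left. So the $a$-th block row of $Z$ is at most $c_\eta\pi_a$, and so is that of $D(T)=\bar{\mathbf G}$. Since $\mathbf F$ and $\mathbf A_0+\mathbf B_0\mathbf F$ are block diagonal, Gronwall's inequality applies to each block row of $D$ separately.
\end{proof}

\subsection{Necessary and sufficient conditions for uniform well-posedness}
Fix a structure $\cS$. For $U\subset[N]$, the type of agent $i$ is the set of players who observe there all the noises in $U$:
\[
a(i,U)=\{\nu:\ U\subset S^\nu_i\}.
\]
Let $\cA(\cS)$ consist of all four types, except that $\{1\}$ is left out when $\cS$ is nested. The \emph{profile} of $U$ is the probability vector $p^U$ on $\cA(\cS)$ given by
\[
p^U_a=\frac1N\,\#\{i:\ a(i,U)=a\}.
\]
Profiles thus lie in the disjoint union of two simplices. Define
\begin{equation}\label{Lambda}
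\Lambda(\cS)=\max\Big\{\mu_\infty,\ \max_{U\ne\emptyset}\lambda(\Gamma_{p^U})\Big\}.
\end{equation}
The next two lemmas show that this is the asymptotic margin.

\begin{lem}\label{upper}
Assume (H). For every $\eta>0$, every $N$ and every structure $\cS$,
\[
\mu_N(\cS)\le\Lambda(\cS)+\eta+c_\eta N^{-1/2}.
\]
\end{lem}
\begin{proof}
Impose the penalty $\Lambda(\cS)+\eta$, which is bounded by Lemma \ref{aux}(ii). We may then assume that $\mu_\infty\le-\eta$ and that $\lambda(\Gamma_{p^U})\le-\eta$ for all $U\ne\emptyset$. We have to show that $\mu_N\le c_\eta N^{-1/2}$.

By Proposition \ref{ricprop}, each $\Gamma_{p^U}$ with $U\neq\emptyset$ has a regular solution $(\mathbf X,\hat{\mathbf X}_U)$, and these solutions and their gains are bounded by $c_\eta$. The matrix $\mathbf X=\diag(X_a)$ does not depend on $U$, and $X=X_{\{1,2\}}$ is a regular solution of \eqref{ric1}. Equation \eqref{ric2} need not be solvable. All initial states below are zero.

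\emph{Step 1: the mean.} For a deterministic control $v=(v_1,v_2)$ let $\zeta=(y,v)$, where $\dot y=\hat C_0\zeta$. Put
\[
\hat J(v)=\hat G[y(T)]+\int_0^T\Big(\hat Q[\zeta]+\sum_{k=1}^rX[\hat C_k\zeta]\Big)dt .
\]
We claim that for each $v_1$ there is a deterministic $v_2$ with
\begin{equation}\label{mean}
\hat J(v_1,v_2)\le0,\qquad\|v_2\|\le c_\eta\|v_1\| .
\end{equation}
In the game $\Gamma$, It\^o's formula for $X[\check x]$ gives
\begin{equation}\label{half}
J(0;u)=\hat J(\E u)+\E\int_0^T\RR[\check u-F\check x]\,dt .
\end{equation}
Take $u_1=0$ and $u_2=v_2+K\check x$. By \eqref{split} the integral is nonpositive, so (H) gives $\hat J(0,v_2)\ge\delta_0\|v_2\|^2$. Hence $\hat J(v_1,\cdot)$ has a minimizer $v_2$, and $\|v_2\|\le c_\eta\|v_1\|$. For this $v$, let $u=v+F\check x$. By \eqref{half}, the derivative of $J$ with respect to $u_2$ vanishes at $u$. By (H), $u_2$ is then the best reply to $u_1$. Thus $\hat J(v)=J(0;u)\le\mu_\infty\|u_1\|^2\le0$, which proves \eqref{mean}.

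\emph{Step 2: an orthogonal decomposition.} Let $\E_j$ integrate out $w^j$, and put
\[
\Pi_U=\prod_{j\in U}(I-\E_j)\prod_{j\notin U}\E_j,\qquad y_U=\Pi_Uy .
\]
These are the Hoeffding projections. They are mutually orthogonal, sum to the identity and preserve adaptedness. An adapted control is admissible exactly when $u^i_{\nu,U}=0$ for all $\nu\notin a(i,U)$.

The operator $\E_i$ annihilates stochastic integrals against $w^i$, while $\E_j$ commutes with them for $j\neq i$. Therefore
\begin{equation}\label{comp}
dx^i_U=(C_0z^i_U+\bar C_0\bar z_U)\,dt+\mathbf 1_{\{i\in U\}}\sum_k\big(\sigma^i_{k,U}+\sigma^i_{k,U\setminus\{i\}}\big)dw^i_k .
\end{equation}
At agent $i$ the components $U$ and $U\setminus\{i\}$ are coupled. However, $i\in S^\nu_i$ implies
\begin{equation}\label{sametype}
a(i,U)=a(i,U\setminus\{i\}).
\end{equation}

For each $U$, group the agents into the classes $I_a=\{i:a(i,U)=a\}$ and write $\pi_a=(p_a^U)^{1/2}$. For an $N$-tuple $y$ put
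\[
\hat y_{U,a}=\frac1{N\pi_a}\sum_{i\in I_a}y^i_U,\qquad\check y^i_U=y^i_U-\frac{\hat y_{U,a}}{\pi_a}\quad(i\in I_a),
\]
with $\hat y_{U,a}=0$ for an empty class. The deviations $\check y^i_U$ sum to zero in each class. We have $\bar y_U=\sum_a\pi_a\hat y_{U,a}$ and
\begin{equation}\label{parseval}
\frac1N\sum_i\E|y^i|^2=\sum_U\E\Big(\frac1N\sum_i|\check y_U^i|^2+|\hat y_U|^2\Big).
\end{equation}
By \eqref{comp}, $\check x_U^i$ has drift $C_0\check z^i_U$ and $\hat x_U$ has drift $\hat{\mathbf C}_0\hat z_U$, where the bold data are those of $\Gamma_{p^U}$. The expected running payoff is $\sum_U\E\big(\frac1N\sum_iQ[\check z_U^i]+\hat{\mathbf Q}[\hat z_U]\big)$, and the terminal payoff splits in the same way. For $U=\emptyset$ all agents have type $\{1,2\}$, and we identify $\hat z_\emptyset$ with $\E\bar z$.

\emph{Step 3: completion of squares.} Put $\hat{\mathbf X}_\emptyset=0$ and $D_U=\hat{\mathbf X}_U-\mathbf X$. We apply It\^o's formula to
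\begin{equation}\label{storage}
\sum_U\E\Big(\frac1N\sum_iX_{a(i,U)}[\check x^i_U]+\hat{\mathbf X}_U[\hat x_U]\Big)
=\sum_U\E\Big(\frac1N\sum_iX_{a(i,U)}[x^i_U]+D_U[\hat x_U]\Big).
\end{equation}
We read the first-order terms from the left side and the quadratic variation from the right side.

By \eqref{comp}, \eqref{sametype} and orthogonality, the quadratic variation from the terms $X_a[x_U^i]$ is
\[
\sum_{U,k}\frac1N\sum_i\E X_{a(i,U)}[\sigma^i_{k,U}]
=\sum_{U,k}\E\Big(\frac1N\sum_iX_{a(i,U)}[C_k\check z^i_U]+\mathbf X[\hat{\mathbf C}_k\hat z_U]\Big).
\]
These are exactly the noise terms of the Riccati equations and of $\hat J$. The quadratic variation from the terms $D_U[\hat x_U]$ is
\[
\sum_{U,k}\ \sum_{a:\,I_a\ne\emptyset}\frac1{N^2\pi_a^2}\sum_{i\in I_a\cap U}\E\,(D_U)_{aa}\big[\sigma^i_{k,U}+\sigma^i_{k,U\setminus\{i\}}\big].
\]
The set $U=\emptyset$ does not contribute. For the other sets, $|(D_U)_{aa}|\le c_\eta\pi_a$ by Lemma \ref{aux}(iv), and $\pi_a\ge N^{-1/2}$ for a nonempty class. So this sum is at most $c_\eta N^{-1/2}\cdot\frac1N\sum_{i,k}\E|\sigma_k^i|^2$ in absolute value. The Riccati equations now yield
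\begin{align}
J_N(0;u)={}&\hat J(\E\bar u)+\sum_U\frac1N\sum_i\E\int_0^T\RR_{a(i,U)}\big[\check u^i_U-F_{a(i,U)}\check x_U^i\big]dt\notag\\
&+\sum_{U\ne\emptyset}\E\int_0^T\hat\RR_U\big[\hat u_U-\hat F_U\hat x_U\big]dt+\varrho,\qquad|\varrho|\le c_\eta N^{-1/2}\|u\|^2.\label{key}
\end{align}
Here the subscripts $a$ and $U$ on $\RR$ and on the gains refer to $\Gamma_a^0$ and $\Gamma_{p^U}$.

\emph{Step 4: the reply.} Given an admissible $u_1$, let $\hat u_{2,\emptyset}=v_2$ be the control from \eqref{mean} for $v_1=\E\bar u_1$. In the classes where the follower may act, prescribe the other components by
\[
\check u^i_{2,U}=K_a\check x^i_U+W_a\check u^i_{1,U}\quad(i\in I_a),\qquad
\hat u_{2,U}=\hat K_U\hat x_U+\hat W_U\hat u_{1,U}\quad(U\ne\emptyset).
\]
This is consistent. The first expression sums to zero in each class. The second vanishes on empty classes, because the corresponding copies split off.

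By \eqref{parseval}, these formulas express $u_2(t)-v_2(t)$ as a linear function of $(x(t),u_1(t))$, with $L^2$ operator norm at most $c_\eta$. This function preserves adaptedness and produces no component $u^i_{2,U}$ with $2\notin a(i,U)$. Picard iteration and Gronwall's inequality therefore give an admissible $u_2$ with $\|u_2\|\le c_\eta\|u_1\|$. By \eqref{split} and \eqref{mean}, every term of \eqref{key} other than $\varrho$ is nonpositive. Hence $J_N(0;u)\le c_\eta N^{-1/2}\|u_1\|^2$.
\end{proof}

\begin{lem}\label{lower}
Assume (H). For all sufficiently large $N$ and every sharing structure $\cS$,
\[
\mu_N(\cS)\ge\Lambda(\cS)-cN^{-1/2}.
\]
\end{lem}
\begin{proof}
We use Lemma \ref{transfer}. In its case (A) the comparison game is $\Gamma$. In its case (B) we fix $U\ne\emptyset$ and $j\in U$, and the comparison game is $\Gamma_{p'}$ restarted at $s$. Here $p'_a=\frac1N\#\{i\ne j:a(i,U)=a\}$, and only types of positive weight are retained.

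Let $J'$ be the payoff of the comparison game. Take $\|u_1\|=1$ and let $u_2$ be the best reply, so that $\|u\|\le c$. For an admissible $v=(0,v_2)$ the cross term of $J'$ between $u$ and $\cE^*v$ vanishes. Lemmas \ref{transfer} and \ref{convN} give
\[
J_N(0;\cE u+v)\ge J'(0;u)-cN^{-1/2}(1+\|v\|)+\delta\|v\|^2\ge J'(0;u)-cN^{-1/2}.
\]
Taking suprema over $u_1$ and $s$, we obtain
\begin{equation}\label{low}
\mu_N\ge\mu_\infty-cN^{-1/2},\qquad\mu_N\ge\lambda(\Gamma_{p'})-cN^{-1/2}.
\end{equation}
The second inequality is trivially true when the leader is absent from $\Gamma_{p'}$.

It remains to account for the types that were discarded. If $\cS$ is nested, choose $i\ne j$ with $j\in S^1_i$, which is possible because $\cS$ is sharing. Then $a(i,\{j\})=\{1,2\}$. If $\cS$ is not nested, choose $j\in S^1_i\setminus S^2_i$. Then $i\ne j$ and $a(i,\{j\})=\{1\}$, and clearly $\lambda(\Gamma^0_{\{1\}})\ge\lambda(\Gamma^0)$. In both cases, \eqref{low} for $U=\{j\}$ and Lemma \ref{aux}(iii) show that
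\begin{equation}\label{low0}
\mu_N\ge\lambda(\Gamma^0_a)-cN^{-1/2}\qquad\text{for all }a\in\cA(\cS).
\end{equation}

For a general $U$, extend $p'$ by zeros to a vector $p''$ on $\cA(\cS)$. Then $\Gamma_{p''}$ is the direct sum of $\Gamma_{p'}$ and some of the games $\Gamma^0_a$. So \eqref{low} and \eqref{low0} give $\mu_N\ge\lambda(\Gamma_{p''})-cN^{-1/2}$. The square roots of $p''$ and $p^U$ differ by at most $N^{-1/2}$, and Lemma \ref{aux}(ii) completes the proof.
\end{proof}

Together these bounds give the main theorem. For a sequence of structures $\cS_N$, a \emph{limit profile} is any accumulation point of a sequence of profiles $p^{U_N}$ with $\emptyset\ne U_N\subset[N]$.

\begin{thm}\label{main}
Assume (H). Let $\cS_N$, $N\ge2$, be any sequence of sharing information structures, and put $\Lambda_N=\Lambda(\cS_N)$. Then
\begin{equation}\label{asym}
\mu_N(\cS_N)-\Lambda_N\longrightarrow0 .
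\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[i)] the $N$-agent games are uniformly well posed;
\item[ii)] $\Gamma$ is well posed, and for every limit profile $p$ the Riccati system \eqref{ric1}--\eqref{ric2} of $\Gamma_p$ has a regular solution.
\end{itemize}
The values behave as follows, for every $x_0$.
\begin{itemize}
\item[a)] Under i) or ii), $V_N(x_0)=V(x_0)+O(1/N)$. For large $N$ the equilibrium $u^N$ is unique, and $\|u^N-\cE u^*\|=O(N^{-1/2})$, where $u^*$ is the equilibrium of $\Gamma$.
\item[b)] If $\liminf\Lambda_N>0$, then $V_N(x_0)=+\infty$ for all large $N$.
\item[c)] Whatever the sign of $\Lambda_N$, for every energy bound $\rho>0$,
\begin{equation}\label{energy}
V_{N,\rho}(x_0)-\inf_{\kappa>\Lambda_N^+}\big\{\kappa\rho^2+V^\kappa(x_0)\big\}\longrightarrow0 .
\end{equation}
\end{itemize}
Condition ii) implies i) and a) also for structures that are not sharing.
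\end{thm}
\begin{proof}
Lemmas \ref{upper} and \ref{lower} give \eqref{asym}. The limit profiles form a compact set, and $p\mapsto\lambda(\Gamma_p)$ is continuous. So $\limsup\Lambda_N$ is the larger of $\mu_\infty$ and the maximum of $\lambda(\Gamma_p)$ over that set. Proposition \ref{ricprop} now gives the equivalence, and the implication ii)$\Rightarrow$i) uses only Lemma \ref{upper}. Part a) is Theorem \ref{rate} with $\kappa=0$. Part b) follows from Lemma \ref{hilbert}(i).

For c), put $g_N(\kappa)=\kappa\rho^2+V_N^\kappa(x_0)$ and $g(\kappa)=\kappa\rho^2+V^\kappa(x_0)$. By Lemma \ref{hilbert}(iii), $V_{N,\rho}=\inf_{\kappa>\mu_N^+}g_N$. Fix $\eta>0$ and take $N$ so large that $|\mu_N-\Lambda_N|\le\eta$. Raising $\kappa$ by $t$ raises $g_N$ and $g$ by at most $t\rho^2$. Hence restricting the two infima to $\kappa\ge\Lambda_N^++2\eta$ changes each of them by at most $3\eta\rho^2$. On this range $|g_N-g|\le c_\eta|x_0|^2/N$ by Theorem \ref{rate}. Let $N\to\infty$ and then $\eta\to0$.
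\end{proof}

\begin{rem}
By Lemma \ref{hilbert}(iii), the mean-field game with energy bound $\rho$ has value $\inf_{\kappa>\mu_\infty^+}g(\kappa)$. The finite population thus has the same dual function in the limit, but the Riccati equations of the games $\Gamma_p$ exclude some of the multipliers.
\end{rem}

Let $\theta_N=\frac1N\max_j\#\{i:j\in S^1_i\}$. This is the largest fraction of agents at which the leader observes one and the same noise.

\begin{cor}\label{three}
Assume (H).
\begin{itemize}
\item[i)] Under full information, $S^\nu_i=[N]$, the games are uniformly well posed if and only if \eqref{ric1}--\eqref{ric2} has a regular solution.
\item[ii)] For nested sharing structures with $\theta_N\to0$, the games are uniformly well posed if and only if $\Gamma$ is well posed and \eqref{ric1} has a regular solution.
\item[iii)] The games are uniformly well posed for every sequence of structures if and only if $J(0;u_1,0)\le-\gamma\|u_1\|^2$ for some $\gamma>0$ and all $u_1$.
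\end{itemize}
\end{cor}
\begin{proof}
In i), every profile is concentrated on $\{1,2\}$. So $\lambda(\Gamma_p)=\lambda(\Gamma)\ge\mu_\infty$.

In ii), every limit profile gives weight zero to $\{1,2\}$, the only type in which the leader acts. So $\lambda(\Gamma_p)=\lambda(\Gamma^0)$.

In iii), the margin is largest for $S_i^1=[N]$ and $S_i^2=\{i\}$. The only limit profile is then concentrated on $\{1\}$. Let $\Gamma^1$ be $\Gamma$ with the follower absent. Since $\lambda(\Gamma^1)\ge\lambda(\Gamma)\ge\max(\mu_\infty,\lambda(\Gamma^0))$, the margins tend to $\lambda(\Gamma^1)$. By Proposition \ref{ricprop}, this is negative exactly when the Riccati system of $\Gamma^1$ has a regular solution. By the one-player result quoted in Section 2, applied to $-J$, that is equivalent to uniform concavity.
\end{proof}

By \cite[Theorem 3.15]{AD}, the condition in i) is equivalent to the conditions C1 and C2 of that paper. The condition in iii), together with (H), is the uniform convexity-concavity of \cite{SWWu}.

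\begin{cor}\label{threshold}
Assume (H), and let the follower be fully informed: $S^2_i=[N]$ for all $i$. Let $\ell(\theta)=\lambda(\Gamma_p)$, where $p$ has weight $\theta$ on $\{1,2\}$ and weight $1-\theta$ on $\{2\}$. Then $\ell$ is continuous, convex and nondecreasing on $[0,1]$, and
\[
\Lambda_N=\max\{\mu_\infty,\ell(\theta_N)\}.
\]
Suppose in addition that $\Gamma$ is well posed, that \eqref{ric1} has a regular solution, and that $\lambda(\Gamma)>0$. Then $\ell$ has a unique zero $\theta_c\in(0,1)$, and for every $x_0$:
\begin{itemize}
\item[i)] if $\limsup\theta_N<\theta_c$, then $V_N(x_0)=V(x_0)+O(1/N)$;
\item[ii)] if $\liminf\theta_N>\theta_c$, then $V_N(x_0)=+\infty$ for all large $N$.
\end{itemize}
\end{cor}
\begin{proof}
The follower acts in both copies. The rotation used in Lemma \ref{aux}(i) turns $\Gamma_p$ into the sum of $\Gamma$ and $\Gamma^0$, with leader's controls $\sqrt\theta\,u_1$ and $\sqrt{1-\theta}\,u_1$. Let $\phi_s(u_1)$ and $\phi^0_s(u_1)$ be the infima over $u_2$ in these two games, restarted at $s$ from the state $0$. Then
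\[
\ell(\theta)=\sup_{s}\ \sup_{\|u_1\|=1}\big\{\theta\phi_s(u_1)+(1-\theta)\phi_s^0(u_1)\big\},
\]
so $\ell$ is convex. By Lemma \ref{aux} it is continuous and $\ell(\theta)\ge\lambda(\Gamma^0)=\ell(0)$. Hence it is nondecreasing. For $U\neq\emptyset$ the weight of $\{1,2\}$ in $p^U$ is at most $\theta_N$, with equality for some singleton. This gives the formula for $\Lambda_N$. The additional assumptions say that $\mu_\infty<0$ and $\ell(0)<0<\ell(1)$. The rest follows from convexity and Theorem \ref{main}; in ii) the structures are sharing for large $N$.
\end{proof}

\subsection{Numerical examples}\label{examples}
\begin{ex}\label{ex1}
Let $T=2$, $x=(x_1,x_2)$, and
\[
dx_1=(x_2+u_1)\,dt,\qquad dx_2=u_2\,dt,\qquad J=12\,(\E x_1(2))^2+\E\int_0^2(u_2^2-u_1^2)\,dt .
\]
The leader controls a velocity and the follower an acceleration. Assumption (H) holds, and $X=0$ is a regular solution of \eqref{ric1}.

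Let $\alpha$ and $\beta$ be the total weights of the types that contain $1$ and $2$, respectively. With time $\tau$ to go, a leader of unit energy can displace the terminal mean by at most $\sqrt{\alpha\tau}$. After the follower's reply, a displacement $y$ is worth $12y^2/(1+4\beta\tau^3)$. Hence
\[
\lambda(\Gamma_p)=\max_{0\le\tau\le2}\frac{12\alpha\tau}{1+4\beta\tau^3}-1,
\]
which equals $4\alpha\beta^{-1/3}-1$ when $\beta\ge1/64$. Taking $\alpha=\beta=1$ and $\tau=2$ gives $\mu_\infty=-3/11$. So the mean-field game has a unique equilibrium and a finite value.

On the other hand $\ell(\theta)=4\theta-1$, and $\theta_c=1/4$. Against a fully informed follower, the values converge to $V$ if $\theta_N\to\theta<1/4$, and they are eventually infinite if $\theta>1/4$. With bounded energy, $V_{N,\rho}(0)\to(4\theta-1)^+\rho^2$, whereas the mean-field model predicts $0$.

Assumption (H) is an open condition, and $\mu_\infty$ and $\lambda$ are continuous in the data, by the argument of Lemma \ref{aux}(ii). The failure of the limit therefore persists under all small perturbations, including those that add state-dependent or control-dependent noise.
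\end{ex}

\begin{ex}
Sets $U$ with more than one element cannot be omitted from \eqref{Lambda}. In Example \ref{ex1}, let $N$ be a multiple of $5$. Let both players observe $w^1$ and $w^2$ on a group of $N/5$ agents that contains agents $1$ and $2$. Outside this group, let the follower observe $w^1$ at half of the agents and $w^2$ at the other half. Nothing else is shared.

For $U=\{1\}$ and $U=\{2\}$ we have $(\alpha,\beta)=(1/5,3/5)$, and $\lambda<0$ because $(4/5)^3<3/5$. The other singletons have $\lambda\to-1$. For $U=\{1,2\}$, however, $\alpha=\beta=1/5$ and $\lambda>0$. So $V_N=+\infty$ for large $N$. The leader hides her move by tying it to the product of two signs.
\end{ex}

\begin{ex}
The limit can fail even when (H) holds and \eqref{ric1}--\eqref{ric2} has a regular solution. Take scalar controls, trivial dynamics and
\[
J=\E\int_0^T\big(u_1^2+4u_1u_2+u_2^2-8\,\E u_1\,\E u_2\big)dt .
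\]
Then $X=\hat X=0$ is regular, with $\RR^\sharp=\hat\RR^\sharp=-3$. Divide the agents into a fixed number $q$ of equal communities, and let both players observe at each agent all the noises of its community. A set $U$ within one community has weight $1/q$ on $\{1,2\}$ and the remaining weight on $\emptyset$. This gives
\[
\Lambda_N=1-(2-4/q)^2 .
\]
The values converge to the mean-field value for $q=1$ and for $q\ge5$. For $q=2$ and $q=3$ they are infinite for large $N$.
\end{ex}

\section{Conclusion}
For finite-horizon open-loop LQ Stackelberg games with a uniformly convex follower and a sharing information structure, we have reduced uniform well-posedness in a large population to well-posedness of the mean-field game and Riccati systems of dimension at most $4n$. The information structure enters only through the fractions of agents at which each player observes a given set of noises. When the criterion holds, the mean-field value is accurate to order $1/N$. When it fails strictly, the leader gains without bound, and with bounded energy her value is given by \eqref{energy}.

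Two cases are not settled here. For a leader without an energy bound we do not determine the limit of $V_N$ when $\Lambda_N\to0$. For a leader who observes only each agent's own noise, we prove that the criterion is sufficient but not that it is necessary.

\section{Appendix}
We compare the $N$-agent game with a mean-field game $\Gamma'$ in two situations.
\begin{itemize}
\item[(A)] $\Gamma'=\Gamma$, and $x_0$ is arbitrary.
\item[(B)] $U\ne\emptyset$, $j\in U$, $0<s<T$ and $x_0=0$. Let $I_a=\{i\ne j:a(i,U)=a\}$ and $p_a'=|I_a|/N$, keeping only the nonempty classes. Then $\Gamma'$ is $\Gamma_{p'}$ restarted at $s$.
\end{itemize}
Let $\cB_N$ and $\cB'$ be the symmetric bilinear forms of the two payoffs, regarded as quadratic forms in the pair (initial state, control).

\begin{lem}\label{transfer}
In both cases there is a linear isometry $\cE$ that maps each player's controls in $\Gamma'$ to admissible controls of the same player, such that
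\[
\big|\cB_N\big((x_0,\cE u),(0,v)\big)-\cB'\big((x_0,u),(0,\cE^*v)\big)\big|\le cN^{-1/2}\big(|x_0|+\|u\|\big)\|v\|
\]
for all $u$ and all admissible $v$. The constant does not depend on $U$, $j$ or $s$. In case (A), $\cE$ is the map defined in Section 2.
\end{lem}
\begin{proof}
We treat (B). Let $h=\min(s/3,1/N)$, and put $\xi=\prod_{l\in U}\xi_l$, where
\[
\xi_j=\sgn\big(w_1^j(s)-w_1^j(s-h)\big),\qquad\xi_l=\sgn\big(w^l_1(2s/3)-w^l_1(s/3)\big)\quad(l\ne j).
\]
Let $\cG^i_t$ be the copy of $\cG_t$ built from $w^i$, and let $\pi_a=\sqrt{p'_a}$. For a $\cG_T$-measurable vector $y=(y_a)$, write $y_a^i$ for the same functional of $w^i$, and define
\[
(\cE y)^i=\xi\,y_a^i/\pi_a\quad(i\in I_a),\qquad(\cE y)^j=0 .
\]
This is an isometry. Its adjoint is
\[
(\cE^*v)_a=\frac1{N\pi_a}\sum_{i\in I_a}\E(\xi v^i\,|\,\cG_T^i),
\]
where each summand is read as a functional of $w$. We apply both maps to processes at each time $t\ge s$, and we set $\cE u=0$ before $s$.

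Both maps preserve adaptedness and commute with the coefficient matrices. They also commute with componentwise stochastic integration on $[s,T]$, as one checks on simple integrands. They respect the constraints on the controls. Indeed, if $\nu\in a(i,U)$, then Player $\nu$ observes $\xi$ and $w^i$ at agent $i$. If $\nu\notin a(i,U)$, there is $l\in U\setminus S^\nu_i$. Then $l\neq i$, and integrating out $w^l$ gives $\E(\xi v^i_\nu|\cG^i_T)=0$.

The two games have the same form, except for their averaging operators
\[
\sM_Nv=(\bar v,\dots,\bar v),\qquad(\sM y)_a=\pi_a\bar y,\quad\bar y=\sum_b\pi_b\E y_b .
\]
Both are self-adjoint contractions. The empirical mean of $\cE y$ is $\xi(\bar y+\Delta)$, where $\Delta$ is centered and $\E|\Delta|^2=\frac1N\sum_a\E|y_a-\E y_a|^2$ by independence. The tuple $\cE\sM y$ has entries $\xi\bar y$, except for a zero at $j$. So the squared norm of $\sM_N\cE y-\cE\sM y$ is $\E|\Delta|^2+|\bar y|^2/N$, which is at most $\frac1N\sum_a\E|y_a|^2$. Taking adjoints as well, we get
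\begin{equation}\label{inter}
\|\sM_N\cE-\cE\sM\|=\|\cE^*\sM_N-\sM\cE^*\|\le N^{-1/2}.
\end{equation}

Let $z$ and $z^N$ be the trajectories of $u$ and $\cE u$. The latter vanishes before $s$. By \eqref{inter} and Gronwall's inequality, the state components of $z^N$ and $\cE z$ differ in $L^2$ by at most $cN^{-1/2}(|x_0|+\|u\|)$, uniformly on $[s,T]$.

Next let $\zeta^N=(y^N,v)$ be the trajectory of $v$ from the state $0$ at time $0$. Let $\zeta$ be the trajectory of $\cE^*v$ in $\Gamma'$ from the state $0$. We must estimate $\cE^*y^N(s)$. For $i\ne j$, write $y^{N,i}(s)$ as $y^{N,i}(s-h)$ plus a drift integral and a stochastic integral over $[s-h,s]$. The variable $\xi_j$ is a stochastic integral against $w^j$ over this interval, while the other factors of $\xi$ and the coin of agent $i$ are known at time $s-h$. So only the drift integral contributes to $\E(\xi y^{N,i}(s)|\cG^i_T)$. Hence $\cE^*y^N(s)$ has norm at most $c\sqrt h\,\|v\|$. By \eqref{inter} and Gronwall's inequality, the state components of $\cE^*\zeta^N$ and $\zeta$ differ by at most $cN^{-1/2}\|v\|$, uniformly on $[s,T]$.

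Consequently the three quantities
\[
\langle z^N,(Q+\bar Q\sM_N)\zeta^N\rangle,\qquad\langle z,\cE^*(Q+\bar Q\sM_N)\zeta^N\rangle,\qquad\langle z,(Q+\bar Q\sM)\zeta\rangle
\]
agree up to the asserted error. The terminal terms are handled in the same way. This proves (B).

Case (A) follows by the same argument with $s=0$, $\xi=1$, the single class $[N]$, $\pi=1$, no exceptional agent, and $(\cG_t)$ the filtration of $w$. The initial states then correspond exactly.
\end{proof}

\end{document}
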